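\documentclass[11pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Sim}{\mathbf{t}_{sim}}
\newcommand{\Div}{\mathbf{t}_{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\title{How fast classic Transformers collapse:\\ token similarity escalation through all layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The tokens of a randomly initialized post-norm Transformer become indistinguishable as depth grows. Yu and Zhang proved that one attention step has expected escalation rate above one, provided that the attention matrix satisfies spectral conditions. From this they predicted that token diversity is eventually divided by $1+\alpha^2$ in each block, where $\alpha$ is the weight of the attention branch. We prove this prediction for the whole network, including multi-head softmax attention, residual connections, ReLU feedforward layers and layer normalizations. No spectral condition is assumed and no scaling limit is taken. Once the width $d$ exceeds a constant, the expected diversity after $L$ blocks is at most $C\rho^L$ times its initial value, where $\rho=(1+\alpha^2)^{-1}+O(1/d)$. The constants are independent of the input and of the number of tokens, and $\rho$ is the exact rate for Gaussian weights. For Gaussian weights we also prove almost sure exponential collapse at every width $d\ge4$, under every symmetric or triangular mask, and we determine the exponent for full and for causal attention.
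\end{abstract}

\maketitle

\section{Introduction}

The classic Transformer \cite{vaswani} alternates self-attention with a feedforward network (FFN) and normalizes each token after every residual addition. Deep stacks of such blocks are hard to train. One obstacle is visible at initialization, when the network sends all tokens of a sequence to almost the same vector \cite{noci,yz}. This paper determines how fast that happens.

\subsection{Token Similarity}

We use the measures introduced by Yu and Zhang \cite{yz}.

\begin{definition}
Let $\Pi=\One\One^T/n$. The token similarity and token diversity of a nonzero $X\in\R^{n\times d}$, and the escalation rate from $X$ to $Y$, are
\[
\Sim(X)=\frac{\|\Pi X\|_F^2}{\|X\|_F^2},\qquad \Div(X)=1-\Sim(X),\qquad r(X,Y)=\frac{\Div(X)}{\Div(Y)}.
\]
\end{definition}

The growth of $\Sim$ with depth is called token similarity escalation (TSE). The main theorem of \cite{yz} concerns one step $Y=X+\alpha PXW$, with $P$ a given row-stochastic matrix and $W$ sub-gaussian with entries of variance $1/d$. Put $\delta=\|(I-\Pi)P\|_2$ and $\omega=\|\One^TP(I-\Pi)X\|/\|\One^TX\|$. If $\omega+\delta<1$, a certain slack is bounded away from zero, and $d$ is large, then
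\begin{equation}\label{eq:yz}
\E\, r(X,Y)\ge 1+\frac{\alpha^2}{1+\alpha^2\delta^2}\big((1-\omega)^2-\delta^2\big)\Sim(X).
\end{equation}
This does not yet give convergence in depth. The hypotheses are not verified for the attention matrices that the network produces, and the normalizations and the FFN lie outside the theorem. Moreover, a lower bound on $\E\,r$ does not bound $\E\,\Div(Y)$ from above.

\subsection{Related Works}

Dong, Cordonnier and Loukas \cite{dong} proved rank collapse for attention without residual connections. Wu et al.\ \cite{wu} added masks and layer normalization, again without residual connections. Noci et al.\ \cite{noci} studied residual networks under a uniform-attention assumption. Cowsik et al.\ \cite{cowsik} and Giorlandino and Goldt \cite{gg} derived scalar recursions for whole blocks by methods of statistical physics, describing the tokens by one common overlap. Wang et al.\ \cite{wang} carried the one-step analysis of \cite{yz} over to causal attention, using surrogates for the attention matrix and the Gram matrix.

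A second line of work views tokens as particles on a sphere \cite{glpr}. With random weights it studies limits in which the residual branches become small. Fedorov et al.\ \cite{fedorov} classify the long-time behavior of two tokens in an attention-only diffusion limit. Koubbi, Geshkovski and Rigollet \cite{koubbi} approximate the similarity in an attention-only limit by a scalar equation on bounded time intervals, for equiangular inputs, or for positively correlated inputs at high temperature. Closest to our conclusion, Agazzi et al.\ \cite{agazzi} prove exponential synchronization for a diffusion limit with fixed attention weights and a random FFN. They need the FFN noise to be coercive enough, and their condition fails for ReLU without biases \cite[Proposition~1.5]{agazzi}. We know of no earlier proof of a sharp rate for the complete block at finite width with branches of order one.

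Several of our tools are borrowed. The sign symmetry of ReLU layers is used as in \cite{hanin}. The ReLU kernel and the $L^{-2}$ law it produces at infinite width come from \cite{cho,hayou}. Our convex hull estimate is related to the hemisphere argument of \cite{glpr}. Combining local stability with occasional global contraction, and using small powers of distances as Lyapunov functions, are standard devices for random dynamical systems \cite{bs,fgs}.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main} replaces \eqref{eq:yz} by a bound for any number of complete blocks. It holds for all inputs and sequence lengths, at any fixed softmax temperature, and for Gaussian, uniform and truncated normal weights. For Gaussian weights a lower bound with the same rate holds.
\item Theorem~\ref{thm:as} removes the large-width requirement for Gaussian weights, allows masks, and gives almost sure exponents. For $\alpha=1$ the diversity is asymptotically multiplied in each block by $1/2+O(1/d)$ under full attention and by $5/8+O(1/d)$ under causal attention.
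\item Proposition~\ref{prop:any} gives a quantitative form of TSE for arbitrary row-stochastic attention, with or without a spectral gap.
\end{itemize}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_{L^r}=(\E\|g\|^r)^{1/r}$. Eigenvalues are listed with multiplicity by decreasing modulus, starting with $\lambda_1=1$ for a stochastic matrix. Let $H\subset\R^d$ be the hyperplane of vectors with coordinate sum zero, $J$ the orthogonal projection onto $H$, and $S$ the unit sphere of $H$. Put $N(a)=a/\|a\|$ and $\phi(z)=\max(z,0)$.

Unless stated otherwise, the positive constants $C,c,d_0$ and those in $O(\cdot)$ depend only on the parameters $\alpha,\beta,\gamma,h,\kappa$ introduced below. Constants $C',c'$ may also depend on $n,d,q$ and the mask. Constants may change from line to line.

\section{Analysis of TSE through All Layers}

\subsection{Transformer Architecture}

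Layer normalization at initialization is the map $z\mapsto\sqrt d\,N(Jz)$. We take normalized inputs and divide all tokens by $\sqrt d$. The rows $x_1,\dots,x_n$ of $X$, with $n\ge2$, then lie in $S$, and
\begin{equation}\label{eq:div}
\Div(X)=1-\Big\|\frac1n\sum_ix_i\Big\|^2=\frac1{2n^2}\sum_{i,j}\|x_i-x_j\|^2 .
\end{equation}
Throughout, $d\ge4$, there are $h$ heads of integer size $d_h=d/h\ge2$, and the FFN has width $q\ge d$. Let $E_k$ be the projection of $\R^d$ onto its $k$-th group of $d_h$ coordinates. Fix $\alpha,\gamma>0$ and $\beta\ge0$, and put $\sigma=\alpha/\sqrt d$ and $\tau=\sqrt{2\gamma/(qd)}$. One block maps $X$ to $X^+$ by
\begin{align}
[P_k]_{ij}&\propto M_{ij}\exp\big(\beta\ip{Q_kx_i}{K_kx_j}/\sqrt{d_h}\big),\qquad P_k\One=\One,\label{eq:P}\\
y_i&=N\Big(x_i+\sigma J\sum_{k=1}^hE_kWu_i^k\Big),\qquad u_i^k=\sum_j[P_k]_{ij}x_j,\label{eq:SA}\\
x_i^+&=N\big(y_i+\tau JB\phi(Ay_i)\big).\label{eq:FFN}
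\end{align}
Here $Q_k,K_k\in\R^{d_h\times d}$, $W\in\R^{d\times d}$ and $A,B^T\in\R^{q\times d}$. The \emph{mask} $M$ is a fixed row-stochastic matrix. \emph{Full attention} means $M=\Pi$. \emph{Causal attention} means $M_{ij}=1/i$ for $j\le i$ and $M_{ij}=0$ otherwise.

For $M=\Pi$ this is the multi-head form of Algorithm~1 in \cite{yz}, with the scales of the weights collected in $\alpha,\beta,\gamma$. We write $X_0$ for the deterministic input and $X_L$ for the output of $L$ blocks.

\begin{assumption}\label{ass}
The blocks have independent, identically distributed weights. Within a block, the entries of $Q_k,K_k,W,A,B$ are independent. Each has a symmetric log-concave density, variance one, and sub-gaussian norm at most $\kappa$.
\end{assumption}

This assumption is always in force. We say that the weights are \emph{Gaussian} if all entries are standard normal.

\subsection{How Self-Attention Sets the Rate}

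\subsubsection{An intuitive interpretation}

Suppose that all tokens are close together and attention is full. The attention branch then adds nearly the same vector to every token. This vector has length about $\alpha$ and is almost orthogonal to the tokens. Differences of tokens are unchanged while lengths grow to $\sqrt{1+\alpha^2}$, so normalization multiplies the diversity by about
\[
\rho_*=(1+\alpha^2)^{-1}.
\]
The difficulty is to reach this regime from an arbitrary input, in a number of blocks independent of $n$, and to show that rare escapes from it do not alter the rate. For this we follow the distance from the origin to convex combinations of the tokens. Up to small errors, attention cannot decrease this distance and the FFN increases it.

\subsubsection{A theoretical analysis}

We first define the factors by which the two sublayers stretch a squared infinitesimal distance. Let
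\[
R(a,b)=\|DN(a)b\|^2=\frac{\|a\|^2\|b\|^2-\ip ab^2}{\|a\|^4},\qquad T_x=I+\tau JB\diag(1_{Ax>0})A .
\]

\begin{definition}
For orthonormal pairs $(x,v)$ and $(u,u')$ in $H$ and $\mu\in[0,1]$, put
\[
\xi_A(\mu)=R(x+\sigma JWu,\;v+\mu\sigma JWu'),\qquad \xi_F=R(T_xx,\;T_xv).
\]
Let $\rho_s=\sup\E\,\xi_A(0)^s\cdot\sup\E\,\xi_F^s$, with suprema over these pairs, and let $\rho=\rho_1$. For Gaussian weights the two laws do not depend on the pairs, and we put
\[
\Lambda(\mu)=\E\log\xi_A(\mu)+\E\log\xi_F .
\]
\end{definition}

These numbers involve neither the input, nor $n$, nor $\beta$, nor the number of heads. The lemmas and theorems of this section are proved in the Appendix.

\begin{lemma}\label{lem:mult}
\textup{(a)} For $d\ge d_0$ and $s\in\{1,2,4\}$, we have $\rho_s=\rho_*^s+O(1/d)$.

\textup{(b)} Let the weights be Gaussian and $d\ge4$. Then $\E\,\xi_A(\mu)^s+\E\,\xi_F^s\le C$ for $|s|\le1/20$. For $0<s\le1/20$, both $\E\,\xi_A(\mu)^s$ and $\Lambda(\mu)$ are nondecreasing in $\mu$. For all $\mu\in[0,1]$,
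\[
\Lambda(\mu)<0\qquad\text{and}\qquad\Lambda(\mu)=\log\frac{1+\alpha^2\mu^2}{1+\alpha^2}+O(1/d).
\]
\end{lemma}

Let $\theta_{ij}$ be the angle between $x_i$ and $x_j$, and put $\Theta(X)=n^{-2}\sum_{i,j}\theta_{ij}^2$. By \eqref{eq:div},
\begin{equation}\label{eq:compare}
2\,\Div(X)\le\Theta(X)\le\tfrac{\pi^2}2\,\Div(X).
\end{equation}
The next lemma treats one complete block at an arbitrary configuration.

\begin{lemma}\label{lem:block}
For full attention, $d\ge d_0$, $s\in\{1,2,4\}$ and every $X$,
\[
\E\,\Theta(X^+)^s\le\Big(\rho_s+C\sqrt{\Div(X)}\Big)\Theta(X)^s .
\]
\end{lemma}

The factor on the right may exceed one. Our main result says that, over the whole depth, the error term costs only a constant.

\begin{theorem}\label{thm:main}
Consider full attention. There are $C$ and $d_0$, depending only on $\alpha,\beta,\gamma,h,\kappa$, such that for all $d\ge d_0$, all $n$, all inputs $X_0$ and all $L\ge0$,
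\begin{equation}\label{eq:main}
\E\,\Div(X_L)\le C\rho^L\,\Div(X_0),\qquad\text{where}\quad\Big|\rho-\frac1{1+\alpha^2}\Big|\le\frac Cd,\quad\rho<1 .
\end{equation}
If the weights are Gaussian and $\Div(X_0)>0$, the rate is exact: $\inf_L\rho^{-L}\,\E\,\Div(X_L)>0$.
\end{theorem}

For Gaussian weights we can also treat every width and follow individual realizations.

\begin{theorem}\label{thm:as}
Let the weights be Gaussian and $d\ge4$. Suppose that $M$ has real eigenvalues, and put $\mu=|\lambda_2(M)|\in[0,1]$.
\begin{enumerate}
\item[(a)] For every input, almost surely,
\[
\limsup_{L\to\infty}\frac1L\log\Div(X_L)\le\Lambda(\mu)<0 .
\]
\item[(b)] The limit exists and equals $\Lambda(\mu)$ almost surely in two cases: for full attention $(\mu=0)$ when $\Div(X_0)>0$, and for causal attention $(\mu=1/2)$ when the first two input tokens differ.
\item[(c)] For full attention, $\E\,\Div(X_L)\le C'e^{-c'L}$ with $C',c'$ independent of $n$ and $X_0$.
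\end{enumerate}
\end{theorem}

The eigenvalues are real if $M$ is triangular, or if it arises by normalizing the rows of a symmetric nonnegative matrix. Sliding windows of either kind are therefore covered.

\begin{corollary}\label{cor}
Consider full attention and an input with $\Div(X_0)>0$.
\begin{enumerate}
\item[(a)] If $d\ge d_0$, then $\E\,r(X_0,X_L)\ge c\,(1+\alpha^2-C/d)^L$ for all $L$.
\item[(b)] If the weights are Gaussian and $q\le4d$, then $\E\,\Div(X_L)\le Ce^{-cL}$ simultaneously for all $d\ge4$, all $n$ and all $L$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from \eqref{eq:main} and Jensen's inequality. For (b), use \eqref{eq:main} when $d$ is so large that $\rho\le(1+\rho_*)/2$. Use Theorem~\ref{thm:as}(c) for the finitely many remaining pairs $(d,q)$.
\end{proof}

\begin{remark}
For symmetric $P$ and $\alpha=1$, the right side of \eqref{eq:yz} at similarity one is $2/(1+|\lambda_2(P)|^2)$. Yu and Zhang observed numerically that the corresponding estimate also works for nonsymmetric attention. Up to $O(1/d)$, this expression with $M$ in place of $P$ is $e^{-\Lambda(\mu)}$. By Theorem~\ref{thm:as}(b), it gives the true long-run escalation rate for the nonsymmetric causal mask as well.
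\end{remark}

\subsection{How the Other Steps Affect TSE}

It is argued in \cite{yz} that the FFN plays no role in TSE. For the asymptotic rate at large width this is correct, since $\E\,\xi_F=1+O(1/d)$. Away from collapse, however, the FFN raises similarity by itself.

\begin{proposition}\label{prop:any}
Replace \eqref{eq:P} by arbitrary row-stochastic matrices. Assume that in each block $W,A,B$ are independent of the pair formed by the block's input and its attention matrices. Then, for all $n$, $d$, $X_0$ and $L\ge1$,
\[
\E\,\Div(X_L)\le\frac C{L^2}+C\Big(\frac{\log n}d\Big)^{1/3}.
\]
\end{proposition}

\subsection{Discussion}

Our assumption on the weights is narrower than the sub-gaussian assumption behind the one-step bound \eqref{eq:yz}, although it includes the usual initialization laws. We have not computed $d_0$, and the value that the proof would give is very large. Theorem~\ref{thm:as} has no such threshold. For masks other than the full and causal ones, we prove only an upper bound on the exponent. As in \cite{yz}, the block has no biases and no separate output projection.

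\section{Consequences for the Mitigation of TSE}

With Gaussian weights, no fixed choice of branch scales or temperature prevents exponential collapse, and neither does a mask with real spectrum. Theorem~\ref{thm:as} applies even to $M=I$, where tokens never interact. Proposition~\ref{prop:any} shows that no other row-stochastic attention rule keeps the diversity of order one when $L$ and $d/\log n$ are large.

Two remedies lie outside these results. One is to let $\alpha$ and $\gamma$ decrease with the total depth, as in \cite{noci}. The other is the de-escalation step $X\mapsto(I-\Pi)X$ of \cite{yz}. That step places the origin in the convex hull of the tokens, so it resets the quantity whose growth drives our proof.

\section{Conclusion}

The escalation that Yu and Zhang established for one attention step persists through the complete post-norm network, from every input, at the rate they predicted up to $O(1/d)$. It remains open to find a practical value of $d_0$, to treat gated activations, and to follow the rate during training.

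\appendix
\section{Proofs of Results in Section 2}

\subsection{Technical Lemmas}

We use three groups of published facts.

\begin{itemize}
\item[(F1)] \cite[Chapter~2]{ver} A linear combination of independent centered sub-gaussian variables with coefficient vector $w$ has sub-gaussian norm at most $C\|w\|$. A product of two sub-gaussian variables is sub-exponential. A centered sub-exponential variable $\eta$ satisfies $\E e^{\lambda\eta}\le e^{C\lambda^2}$ for $|\lambda|\le c$. An average of $m$ independent such variables exceeds $s\le1$ in modulus with probability at most $2e^{-cms^2}$. The constants depend only on the norms of the variables.
\item[(F2)] \cite[Section~5]{lv} Marginals of log-concave densities are log-concave. A log-concave density on $\R$ with variance one is at most $1$. A centered log-concave density on $\R^2$ with identity covariance is bounded below by a positive absolute constant on the disc of radius $1/9$ about the origin.
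\item[(F3)] \cite[Theorem~8]{cw} A nonzero polynomial $f$ of degree at most $4$ in a standard Gaussian vector of any dimension satisfies $\Prob(|f|\le s\,\E|f|)\le Cs^{1/4}$, with $C$ absolute.
\end{itemize}

\begin{lemma}\label{lem:tech}
Let $F$ be a matrix with $d$ rows and entries as in Assumption~\ref{ass}. For $x\in S$ and fixed vectors $f_1,\dots,f_h$, put
\[
g=d^{-1/2}\sum_kE_kFf_k,\qquad a=x+Jg,\qquad\vartheta=\max_k\|f_k\|.
\]
Define $g',a',\vartheta'$ in the same way from $x',f_k'$ and the same $F$. Let $r\ge1$.
\begin{enumerate}
\item[(a)] $\|g\|_{L^r}\le C_r\vartheta$.
\item[(b)] $a\ne0$ almost surely, and $\E\|a\|^{-r}\le C_r$ for $d\ge d_0(r)$, whatever the value of $\vartheta$.
\item[(c)] If $\vartheta,\vartheta'\le C$, then $\Delta=\ip a{a'}-\ip x{x'}-\frac1h\sum_k\ip{f_k}{f_k'}$ satisfies $\Prob(|\Delta|>s)\le Ce^{-cds^2}$ for $0<s\le1$. In all cases $|\E\Delta|\le\vartheta\vartheta'/d$.
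\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $g$ are independent and centered, with sub-gaussian norm at most $C\vartheta/\sqrt d$. Minkowski's inequality applied to $\|g\|^2$ gives (a).

For (b) we may assume $\vartheta>0$. In a group with $\|f_k\|=\vartheta$, choose $m=\lfloor d_h/2\rfloor$ disjoint pairs $\{l,l'\}$ of coordinates. The components of $a$ along the vectors $(e_l-e_{l'})/\sqrt2\in H$ are independent and log-concave with variance $\vartheta^2/d$. By (F2), their densities are at most $\sqrt d/\vartheta$. A ball of radius $s$ in $\R^m$ has volume at most $(Cs/\sqrt m)^m$, and $d\le3hm$. Hence $\Prob(\|a\|\le s)\le(Cs/\vartheta)^m$. So $a\neq0$ almost surely, and $\E\|a\|^{-2r}\le C_r\vartheta^{-2r}$ if $m\ge4r$. By (a), $\Prob(\|a\|<1/2)\le C_r\vartheta^{2r}$. Therefore
\[
\E\|a\|^{-r}\le2^r+\big(\E\|a\|^{-2r}\;\Prob(\|a\|<1/2)\big)^{1/2}\le C_r .
\]

For (c), apply (F1) to the random terms of
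\[
\ip a{a'}=\ip x{x'}+\ip x{g'}+\ip{x'}g+\ip g{g'}-d^{-1}(\One^Tg)(\One^Tg').
\]
Here $\E\ip g{g'}=\frac1h\sum_k\ip{f_k}{f_k'}$. The term $d^{-1}(\One^Tg)(\One^Tg')$ has mean $\E\ip g{g'}/d$, and for bounded $\vartheta,\vartheta'$ its sub-exponential norm is $O(1/d)$.
\end{proof}

For attention we apply this lemma with $F=W$, conditionally on the attention matrices. For the FFN we condition on $A$, take $F=B$, and let all $f_k$ equal a vector of the form
\[
f=\sqrt{2\gamma/q}\,\diag(1_{Ax>0})Av,\qquad x,v\in S .
\]
The inner product of two such vectors is an average of $q\ge d$ independent sub-exponential variables, so (F1) applies to it. After integration over $A$, the lemma thus holds for the FFN with $\vartheta,\vartheta'$ replaced by a constant and $\frac1h\sum_k\ip{f_k}{f_k'}$ replaced by $\E\ip f{f'}$.

\subsection{Proof of Lemma~\ref{lem:mult}}

\begin{proof}
Write either multiplier as $\xi=R(a,b)$, and let $V=(\|a\|^2,\|b\|^2,\ip ab)$. If $w$ is a row of $A$, the symmetry $w\mapsto-w$ gives
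\[
2\,\E\big[1_{\ip wx>0}\ip wv\ip w{v'}\big]=\ip v{v'}\qquad\text{for all }v,v'.
\]
Put $V_*=(1+\alpha^2,1+\alpha^2\mu^2,0)$ for $\xi_A(\mu)$ and $V_*=(1+\gamma,1+\gamma,0)$ for $\xi_F$. By Lemma~\ref{lem:tech}, $V$ has bounded moments, $\E V=V_*+O(1/d)$, and $\Prob(\|V-V_*\|>s)\le Ce^{-cds^2}$ for $s\le1$.

On the set $\|V-V_*\|\le1/4$, the multiplier is a smooth positive function of $V$. Its value $\xi_*$ at $V_*$ is $(1+\alpha^2\mu^2)/(1+\alpha^2)$ or $1$, respectively. Let $\varphi$ be a power or the logarithm. A second-order Taylor expansion on this set, and the Cauchy--Schwarz inequality on its complement, give
\begin{equation}\label{eq:taylor}
\E\,\varphi(\xi)=\varphi(\xi_*)+O(1/d),\qquad\text{provided that }\E\,\varphi(\xi)^2\le C .
\end{equation}
Since $\xi\le\|b\|^2/\|a\|^2$, Lemma~\ref{lem:tech}(a),(b) gives $\E\,\xi^8\le C$ for $d\ge d_0$. This proves (a).

Now let the weights be Gaussian. Given $A$, the pair $(a-x,b-v)$ is centered Gaussian, and its covariance blocks are multiples of the identity of $H$. Hence $a\wedge b$ has conditional mean $x\wedge v$. The polynomials $\|a\|^2$ and $\|a\wedge b\|^2$ therefore have conditional mean at least one. By (F3), each is at most $s$ with probability at most $Cs^{1/4}$. As $\xi=\|a\wedge b\|^2/\|a\|^4$, Cauchy--Schwarz gives $\E\,\xi^s\le C$ for $|s|\le1/20$. So \eqref{eq:taylor} applies to the logarithm and yields the expansion of $\Lambda$.

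Given $a$, we have $\xi_A(\mu)=\|\tilde v+\mu\sigma g\|^2/\|a\|^2$. Here $\tilde v$ is the projection of $v$ onto $H\cap a^\perp$ and $g$ is standard Gaussian in that space, whose dimension is $d-2\ge2$. The functions $\log\|z\|$ and $\|z\|^{2s}$, $s>0$, are subharmonic there. Their Gaussian averages are thus nondecreasing in the variance, which proves the monotonicity.

It remains to show that $\Lambda(1)<0$. For $\xi_A(1)$, the norms $\|a\|$ and $\|b\|$ have the same law. The same holds for $\xi_F$. Indeed, $\|\diag(1_{Ax>0})Ax\|$ and $\|\diag(1_{Ax>0})Av\|$ have the same law, because the sign and modulus of a centered Gaussian are independent; one then uses the rotation invariance of $B$. In both cases $\xi=(\|b\|^2/\|a\|^2)\sin^2\angle(a,b)$, so
\[
\E\log\xi=\E\log\sin^2\angle(a,b)<0 .
\]
The inequality is strict because $\ip ab\ne0$ with positive probability.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:block}}

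\begin{proof}
Fix $X$ and put $t=\Div(X)$. For a variable query $x\in S$ and a given head, define
\[
z_j(x)=\beta\ip{Qx}{Kx_j}/\sqrt{d_h},\qquad p_j=\frac{e^{z_j}}{\sum_le^{z_l}},\qquad u(x)=\sum_jp_jx_j .
\]
Write $u^k$ for this function in head $k$. Then $y_i=N(a(x_i))$, where $a(x)=x+\sigma J\sum_kE_kWu^k(x)$. We estimate the derivative of $N\circ a$ at a fixed $x\in S$ in a unit tangent direction $v$. A dot denotes this derivative. Only finitely many moment orders $r$ will be used.

\emph{Step 1: softmax.} Jensen's inequality gives $np_j\le\exp(z_j-\frac1n\sum_lz_l)$. The exponent is $d_h^{-1/2}$ times a sum of $d_h$ independent centered sub-exponential variables of bounded norm. By (F1), for $d\ge d_0$,
\begin{equation}\label{eq:pj}
\|p_j\|_{L^r}\le C/n,\qquad\|\dot z_j\|_{L^r}\le C .
\end{equation}
Write the mean token as $\sqrt{1-t}\,\hat x$ with $\hat x\in S$. Then $\frac1n\sum_j\|x_j-\hat x\|^2=2-2\sqrt{1-t}\le2t$. Put $\Sigma=\sum_jp_j\|x_j-\hat x\|^2$. By \eqref{eq:pj} and Minkowski's inequality, $\|\Sigma\|_{L^r}\le Ct$. Since
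\[
\dot u=\sum_jp_j\Big(\dot z_j-\sum_lp_l\dot z_l\Big)(x_j-\hat x),
\]
we have $\|\dot u\|^2\le\Sigma\cdot\sum_jp_j\dot z_j^2$. Also $\|u-\hat x\|^2\le\Sigma$. H\"older's inequality and \eqref{eq:pj} now give
\begin{equation}\label{eq:u}
\|u-\hat x\|_{L^8}+\|\dot u\|_{L^8}\le C\sqrt t .
\end{equation}

\emph{Step 2: normalization.} Put $a_0=x+\sigma JW\hat x$. We have $DN(a)=(I-N(a)N(a)^T)/\|a\|$. The projections onto $a$ and $a_0$ differ in norm by $\sin\angle(a,a_0)\le\|a-a_0\|/\|a\|$. Hence
\[
\|DN(a)\dot a\|\le\|DN(a_0)v\|+\frac{2\|a-a_0\|}{\|a\|\,\|a_0\|}+\frac{\|\dot a-v\|}{\|a\|}.
\]
The first term on the right is $\xi_A(0)^{1/2}$. For the other two, condition on all $Q_k,K_k$, use H\"older's inequality with Lemma~\ref{lem:tech}(a),(b), and then use \eqref{eq:u}. Their $L^8$ norms are at most $C\sqrt t$. Consequently
\begin{equation}\label{eq:der}
\E\|DN(a)\dot a\|^{2s}\le\sup\E\,\xi_A(0)^s+C\sqrt t\qquad(s=1,2,4),
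\end{equation}
uniformly in $x$ and $v$.

\emph{Step 3: integration along arcs.} Join $x_i$ to $x_j$ by a shortest arc in $S$. Almost surely $a$ has no zero on this arc. Indeed, $a$ is Lipschitz, so a zero would make the integral of $1/\|a\|$ over the arc infinite, whereas this integral has finite mean. The angle between $y_i$ and $y_j$ is therefore at most the integral of $\|DN(a)\dot a\|$ over the arc. Apply Minkowski's inequality in $L^{2s}$ to this integral, and then in $L^s$ to the sum defining $\Theta$. By \eqref{eq:der},
\[
\E\,\Theta(Y)^s\le\big(\sup\E\,\xi_A(0)^s+C\sqrt t\big)\Theta(X)^s .
\]
The map $x\mapsto x+\tau JB\phi(Ax)=T_xx$ is also Lipschitz, and at each fixed $x$ its derivative is almost surely $T_x$. The same argument gives $\E[\Theta(X^+)^s\mid Y]\le\sup\E\,\xi_F^s\cdot\Theta(Y)^s$. The two estimates together prove the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:any}}

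For $1\le m\le\infty$, define
\[
\nu_m(X)=\min\big\{\|X^Tp\|^2:\ p\text{ is a probability vector with }\sqrt n\,\|p\|\le m\big\}.
\]
This is nonincreasing in $m$. We have $\nu_1=\Sim$, while $\nu_\infty$ is the squared distance from the origin to the convex hull of the tokens. Finite values of $m$ will remove the dependence on $n$ in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:hull}
There is $c_0=c_0(\gamma)\in(0,1/3]$ such that the following holds with $\psi(z)=z+c_0(1-z)^{3/2}$. Fix $X$ and any row-stochastic $P_1,\dots,P_h$. There is a nonnegative random matrix $\mathcal E$ with $\Prob(\mathcal E_{ij}>s)\le Ce^{-cds^2}$ for all $s>0$, such that
\begin{align}
\nu_\infty(X^+)&\ge\psi(\nu_\infty(X))-\max_{i,j}\mathcal E_{ij},\label{eq:hull1}\\
\nu_m(X^+)&\ge\psi(\nu_{m'}(X))-m^2\|\mathcal E\|_F/n,\qquad m'=m\sqrt{1+\alpha^2}\,\max_k\|P_k\|_2 .\label{eq:hull2}
\end{align}
\end{lemma}

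\begin{proof}
Suppose that the inner products of two vectors $a_1,a_2$ are within $s$ of the entries of a positive semidefinite matrix $\Gamma$ with $\Gamma_{11},\Gamma_{22}\ge1$. Then $\ip{N(a_1)}{N(a_2)}$ is within $Cs$ of $\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}$. For $s\le1/2$ this follows by differentiation, and otherwise from the fact that both numbers lie in $[-1,1]$. Thus the tails in Lemma~\ref{lem:tech}(c) pass to normalized vectors. They then hold for all $s>0$, because the errors are at most $2$.

\emph{Attention.} Put $w_i=(1+\frac{\alpha^2}h\sum_k\|u_i^k\|^2)^{-1/2}\in[\rho_*^{1/2},1]$. By the preceding observation,
\[
\ip{y_i}{y_j}\ge w_iw_j\Big(\ip{x_i}{x_j}+\frac{\alpha^2}h\sum_k\ip{u_i^k}{u_j^k}\Big)-\mathcal E^A_{ij},
\]
where $\mathcal E^A\ge0$ has the stated tails. Let $p$ be admissible for $\nu_m$. Put $\bar w=\sum_ip_iw_i\ge\rho_*^{1/2}$ and $\tilde p_i=p_iw_i/\bar w$. Both $\tilde p$ and $P_k^T\tilde p$ are probability vectors admissible for $\nu_{m'}$, since $\|P_k\|_2\ge1$. Hence
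\begin{equation}\label{eq:hullA}
\|Y^Tp\|^2+p^T\mathcal E^Ap\ge\bar w^2\Big(\|X^T\tilde p\|^2+\frac{\alpha^2}h\sum_k\|X^TP_k^T\tilde p\|^2\Big)\ge\nu_{m'}(X).
\end{equation}

\emph{FFN.} Let $y,y'\in S$ make an angle $\theta$. For a row $w$ of $A$, put $\eta=\ip wy\ip w{y'}$. By symmetry,
\[
2\,\E\,\phi(\ip wy)\phi(\ip w{y'})=\E\,\eta_+=\cos\theta+\E\,\eta_- .
\]
Project $w$ onto a plane containing $y$ and $y'$. By (F2) and polar coordinates,
\[
\E\,\eta_-\ge c\int_0^{2\pi}\big(\cos\varphi\cos(\varphi-\theta)\big)_-\,d\varphi=c(\sin\theta-\theta\cos\theta)\ge c\,\theta^3\ge c(1-\cos\theta)^{3/2}.
\]
Apply the FFN form of Lemma~\ref{lem:tech}(c) conditionally on $Y$. The matrix $\Gamma$ has diagonal $1+\gamma$ and off-diagonal entry at least $(1+\gamma)\cos\theta+c\gamma(1-\cos\theta)^{3/2}$. For small $c_0$ this gives $\ip{x_i^+}{x_j^+}\ge\psi(\ip{y_i}{y_j})-\mathcal E^F_{ij}$, where $\mathcal E^F\ge0$ has the stated tails.

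On $[-1,1]$ the function $\psi$ is convex, increasing and $1$-Lipschitz. With $\mathcal E=\mathcal E^A+\mathcal E^F$, Jensen's inequality and \eqref{eq:hullA} give
\[
\|(X^+)^Tp\|^2\ge\psi(\|Y^Tp\|^2)-p^T\mathcal E^Fp\ge\psi(\nu_{m'}(X))-p^T\mathcal Ep .
\]
Finally, $p^T\mathcal Ep$ is at most $\max\mathcal E_{ij}$ and at most $\|p\|^2\|\mathcal E\|_F$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Put $z_\ell=1-\E\,\nu_\infty(X_\ell)\ge\E\,\Div(X_\ell)$. A union bound gives $\E\max\mathcal E_{ij}\le\eta:=C\sqrt{(\log n)/d}$. By \eqref{eq:hull1} and Jensen's inequality,
\[
z_{\ell+1}\le z_\ell-c_0z_\ell^{3/2}+\eta .
\]
Let $z_*=(2\eta/c_0)^{2/3}$, which we may assume is at most $1$. The right side is increasing in $z_\ell\in[0,1]$, so the sequence stays in $[0,z_*]$ once it enters. Until then $z_{\ell+1}\le z_\ell-\frac{c_0}2z_\ell^{3/2}$, which implies $z_{\ell+1}^{-1/2}\ge z_\ell^{-1/2}+c_0/4$. Therefore $z_L\le\max\{z_*,16/(c_0L)^2\}$.
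\end{proof}

\subsection{Gaussian Blocks near Collapse}

In this subsection the weights are Gaussian and $d\ge4$. Let $\epsilon(X)=\max_{i,j}\|x_i-x_j\|$, so that
\begin{equation}\label{eq:diam}
\epsilon(X)^2/n^2\le\Div(X)\le\epsilon(X)^2 .
\end{equation}
Let $\zeta(\mu)$ be a product of independent copies of $\xi_A(\mu)$ and $\xi_F$. Constants $C_{d,q}$ may depend on $d$ and $q$, but not on $n$, $M$ or $X$.

\begin{lemma}\label{lem:lin}
There is an absolute $s_0\in(0,1/20]$ with the following property. Fix $X$, put $\epsilon=\epsilon(X)$, and let $w^\perp=w-\ip w{x_1}x_1$. There are a random point $z$, random linear maps $U,U'$ of $H$, and a random variable $Z\ge\|U'\|_2$ with $Z\ge1$ and $\E Z^{s_0}\le C_{d,q}$, such that
\begin{equation}\label{eq:lin}
\Big\|x_i^+-z-Ux_i-U'\sum_jM_{ij}x_j\Big\|\le Z\epsilon^2\qquad\text{for all }i .
\end{equation}
For fixed $w\in H$ and $\lambda\in[-1,1]$, the variable $\|(U+\lambda U')w\|^2$ has the law of $\|w^\perp\|^2\zeta(|\lambda|)$.
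\end{lemma}

\begin{proof}
Put $a_0=x_1+\sigma JWx_1$, $y=N(a_0)$, $T=T_y$ and $z=N(Ty)$. Define
\[
Uw=DN(Ty)\,T\,DN(a_0)\,w^\perp,\qquad U'w=DN(Ty)\,T\,DN(a_0)\,\sigma JWw^\perp .
\]
The vector $DN(a_0)(w^\perp+\lambda\sigma JWw^\perp)$ is orthogonal to $y$, and its squared norm has the law of $\|w^\perp\|^2\xi_A(|\lambda|)$. Given $W$, the map $DN(Ty)T$ multiplies this squared norm by a copy of $\xi_F$. This proves the last claim.

Let $Z_0$ be the sum of $1$, the operator norms of all weight matrices of the block, $\|a_0\|^{-1}$, $\|Ty\|^{-1}$ and $\max_l|(Ay)_l|^{-1}$. The coordinates of $Ay$ are standard normal. Together with the use of (F3) in the proof of Lemma~\ref{lem:mult}, this gives $\E Z_0^{1/4}\le C_{d,q}$. In the rest of this proof, $O(\cdot)$ hides a factor $C_{d,q}Z_0^m$ with $m$ absolute.

Suppose first that $\epsilon$ is smaller than the reciprocal of a sufficiently large such factor. The scores in any one row differ by $O(\epsilon)$, so $[P_k]_{ij}=M_{ij}(1+O(\epsilon))$. Also $x_j=x_1+x_j^\perp+O(\epsilon^2)$ and $\|x_j^\perp\|\le\epsilon$. Hence $u_i^k=x_1+\sum_jM_{ij}x_j^\perp+O(\epsilon^2)$ in every head. Taylor's formula for $N$ gives
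\[
y_i=y+DN(a_0)\Big(x_i^\perp+\sigma JW\sum_jM_{ij}x_j^\perp\Big)+O(\epsilon^2).
\]
In particular $Ay_i$ and $Ay$ have the same signs, so $x_i^+=N(Ty_i)$. A second use of Taylor's formula shows that the left side of \eqref{eq:lin} is $O(\epsilon^2)$.

For larger $\epsilon$, that left side is $O(1)$ and $1=O(\epsilon^2)$. So in both cases we may take $Z=C_{d,q}Z_0^m$.
\end{proof}

Consider either full attention, with $\mu=0$, or causal attention on two tokens, with $\mu=1/2$. In both cases $\sum_l(M_{il}-M_{jl})x_l=\mu(x_i-x_j)$. Choose a difference $w=x_i-x_j$ of length $\epsilon>0$. Then $|\ip w{x_1}|\le\epsilon^2/2$, so $\|w^\perp\|\ge\epsilon(1-\epsilon/2)$. Lemma~\ref{lem:lin} gives
\begin{equation}\label{eq:lower}
\epsilon(X^+)\ge\epsilon\big[(1-\epsilon/2)\sqrt\zeta-2Z\epsilon\big],\qquad\text{where $\zeta$ has the law of }\zeta(\mu).
\end{equation}

\begin{lemma}\label{lem:reset}
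\textup{(a)} For every $\eta>0$ there is $p>0$, independent of $n$, $M$ and $X$, such that $\Prob(\epsilon(X^+)\le\eta)\ge p$.

\textup{(b)} If $x_i\ne x_j$, then $x_i^+\ne x_j^+$ almost surely.
\end{lemma}

\begin{proof}
(a) Let $A_0$ be the $d\times d$ identity followed by $q-d$ zero rows. Every $y\in S$ has a positive coordinate, so $\One^T\phi(A_0y)$ has a positive minimum on $S$. Fix $w\in S$ and put $B_0=b\,w\One^T$. As $b\to\infty$, the map \eqref{eq:FFN} with weights $(A_0,B_0)$ tends to the constant $w$, uniformly on $S$. For large $b$, all weights in a neighborhood of $(A_0,B_0)$ therefore map $S$ into a set of diameter at most $\eta$. This neighborhood has positive probability.

(b) We use a null-set argument of the kind found in \cite{nik}. In either sublayer, condition on all weights other than $F=W$ or $F=B$. Distinct tokens $x,x'$ become $N(a),N(a')$, with $a,a'$ as in Lemma~\ref{lem:tech}. It suffices to show that either $a'=-a$ or the polynomial $F\mapsto a\wedge a'$ is nonzero. If $x'\ne-x$, its constant term $x\wedge x'$ is nonzero. If $x'=-x$, its linear part is $x\wedge J(g+g')$. When $f_k+f_k'=0$ for all $k$, we have $a'=-a$. Otherwise $J(g+g')$ ranges over a space containing some $JE_k\R^d$. That space has dimension at least two, so the linear part is nonzero.
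\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The claims about the size of $\rho$ follow from Lemma~\ref{lem:mult}(a). Write $t_\ell,\Theta_\ell,\epsilon_\ell$ for $\Div(X_\ell),\Theta(X_\ell),\epsilon(X_\ell)$. Equal tokens stay equal, so we may assume $\Theta_0>0$.

\emph{Step 1: approach to collapse, uniformly in $n$.} Let $\psi^\ell$ be the $\ell$-th iterate of $\psi$, and put $z_\ell=1-\psi^\ell(0)$. Since $\psi(z)>z$ for $z<1$, we have $z_\ell\to0$.

By \eqref{eq:pj}, $\E\|P_k\|_F^2\le C$ for every input. So, for $b\ge1$, all attention matrices in the first $\ell$ blocks have operator norm at most $b$ outside an event of probability $C\ell/b^2$. Outside this event, apply \eqref{eq:hull2} $\ell$ times, starting from $\nu_1(X_\ell)$ and ending with $\nu_m(X_0)\ge0$. Each application multiplies $m$ by at most $b\sqrt{1+\alpha^2}$. Since $\psi$ is increasing and $1$-Lipschitz, and $\E\|\mathcal E\|_F/n\le C/\sqrt d$,
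\[
\E(t_\ell-z_\ell)_+\le\frac{C\ell}{b^2}+\frac{C\ell\,b^{2\ell}(1+\alpha^2)^\ell}{\sqrt d}.
\]
Let $d\to\infty$ and then $b\to\infty$. For each fixed $\ell$ we obtain
\begin{equation}\label{eq:burn}
\lim_{d\to\infty}\sup\E(t_\ell-z_\ell)_+=0 .
\end{equation}
Here and in Step 2, the supremum is over $n$, $q\ge d$, the admissible weight laws, and the inputs with $\Theta_0>0$.

\emph{Step 2: second moments.} Lemma~\ref{lem:block} with $s=4$ gives $\E\Theta_\ell^4\le C^\ell\Theta_0^4$. Now take $s=2$, and use $\sqrt{t_\ell}\le\sqrt{z_\ell}+\sqrt{(t_\ell-z_\ell)_+}$ and Cauchy--Schwarz. This gives
\[
\E\Theta_{\ell+1}^2\le(\rho_2+C\sqrt{z_\ell})\,\E\Theta_\ell^2+C^{\ell+1}\Theta_0^2\,\big(\E(t_\ell-z_\ell)_+\big)^{1/2}.
\]
Put $a_\ell=\limsup_{d\to\infty}\sup\E\Theta_\ell^2/\Theta_0^2$. By \eqref{eq:burn} and Lemma~\ref{lem:mult}(a),
\[
a_0=1,\qquad a_{\ell+1}\le(\rho_*^2+C\sqrt{z_\ell})\,a_\ell .
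\]
Let $c_1=s_0/8$, and choose $\tilde\rho>\rho_*$ with $\tilde\rho^{1+c_1}<\rho_*$. As $z_\ell\to0$, there is $\ell_0\ge1$ with $a_{\ell_0}<\tilde\rho^{2\ell_0}$. Enlarge $d_0$ so that $\E\Theta_{\ell_0}^2\le\tilde\rho^{2\ell_0}\Theta_0^2$ for all $d\ge d_0$ and \emph{all} inputs. The Markov property lets us iterate this bound over groups of $\ell_0$ blocks. Lemma~\ref{lem:block} handles the fewer than $\ell_0$ blocks that remain. Hence
\[
\E\Theta_\ell^2\le C\tilde\rho^{2\ell}\Theta_0^2\qquad\text{for all }\ell .
\]
By H\"older's inequality, $\E\Theta_\ell^{1+c_1}\le C\tilde\rho^{(1+c_1)\ell}\Theta_0^{1+c_1}$. Enlarge $d_0$ again so that $\rho\ge(\rho_*+\tilde\rho^{1+c_1})/2$. Then
\begin{equation}\label{eq:sum}
\sum_{\ell\ge0}\rho^{-\ell-1}\,\E\Theta_\ell^{1+c_1}\le C\Theta_0^{1+c_1}.
\end{equation}

\emph{Step 3: the upper bound.} Since $t_\ell\le\min(1,\Theta_\ell)$, Lemma~\ref{lem:block} with $s=1$ gives
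\[
\E\Theta_{\ell+1}\le\rho\,\E\Theta_\ell+C\,\E\Theta_\ell^{1+c_1}.
\]
Divide by $\rho^{\ell+1}$ and sum over $\ell<L$. By \eqref{eq:sum}, $\rho^{-L}\E\Theta_L\le\Theta_0+C\Theta_0^{1+c_1}\le C\Theta_0$. With \eqref{eq:compare}, this proves \eqref{eq:main}.

\emph{Step 4: the lower bound.} Let the weights be Gaussian. In \eqref{eq:lower} we have $\E\zeta=\rho$ and $\E\zeta^2=\rho_2\le C$. On the event $\{Z\le\epsilon^{-1/2}\}$,
\[
\epsilon(X^+)^2\ge\epsilon^2\big[(1-\epsilon)\zeta-4\sqrt{\epsilon\zeta}\big].
\]
The complementary event has probability at most $C'\epsilon^{s_0/2}$, so it contributes at most $C'\epsilon^{s_0/4}$ to $\E\zeta$. Hence $\E\,\epsilon(X^+)^2\ge\rho\,\epsilon^2-C'\epsilon^{2+2c_1}$. For fixed $n$, the quantities $\epsilon^2$ and $\Theta$ are comparable by \eqref{eq:compare} and \eqref{eq:diam}. Summing as in Step 3 gives
\[
\rho^{-L}\,\E\epsilon_L^2\ge\epsilon_0^2\big(1-C'\epsilon_0^{2c_1}\big)\qquad\text{for all }L .
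\]
Choose $\eta>0$ so that the right side is at least $\epsilon_0^2/2$ when $\epsilon_0\le\eta$. For a general input, apply this bound after the first block:
\[
\E\epsilon_L^2\ge\tfrac12\rho^{L-1}\,\E\big[\epsilon_1^2\,1_{\epsilon_1\le\eta}\big]\qquad(L\ge1).
\]
The last expectation is positive by Lemma~\ref{lem:reset}, and \eqref{eq:diam} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:as}}

\begin{proof}
(a) Put $\chi(s)=\E\,\zeta(\mu)^{s/2}$. By Lemma~\ref{lem:mult}(b), $\frac2s\log\chi(s)\to\Lambda(\mu)<0$ as $s\downarrow0$. Fix a small $s\in(0,s_0]$ and a number $\bar\chi$ with $\chi(s)<\bar\chi<1$.

The matrix $M^T$ preserves $\One^\perp$ and has the real eigenvalues $\lambda_2,\dots,\lambda_n$ there. For any $\eta>0$, rescaling a Jordan basis gives a basis $b_2,\dots,b_n$ of $\One^\perp$ with
\[
M^Tb_l=\lambda_lb_l+\eta_lb_{l-1},\qquad\eta_2=0,\quad0\le\eta_l\le\eta .
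\]
Put $w_l=X^Tb_l$ and $\Phi(X)=\sum_l\|w_l\|^s$. Then $\Phi$ is comparable to $\epsilon^s$, with constants depending on the basis. By \eqref{eq:lin},
\[
\|w_l^+\|\le\|(U+\lambda_lU')w_l\|+\eta_lZ\|w_{l-1}\|+\|b_l\|_1Z\epsilon^2 .
\]
The $s$-th power is subadditive, and $\E\,\zeta(|\lambda_l|)^{s/2}\le\chi(s)$ by Lemma~\ref{lem:mult}(b). Therefore
\[
\E\,\Phi(X^+)\le\big(\chi(s)+C_{d,q}\eta^s\big)\Phi(X)+C_1\Phi(X)^2,
\]
where $C_1$ depends on the basis but not on $X$. Choose first $\eta$ and then $\Phi_*\in(0,1]$ so small that
\begin{equation}\label{eq:local}
\E\,\Phi(X^+)\le\bar\chi\,\Phi(X)\qquad\text{whenever }\Phi(X)\le\Phi_* .
\end{equation}

By Lemma~\ref{lem:reset}(a), there is $p>0$ with $\Prob(\Phi(X^+)\le\Phi_*/2)\ge p$ for every $X$. Put $\Psi=\min(\Phi,\Phi_*)$. Treating the cases $\Phi(X)\le\Phi_*$ and $\Phi(X)>\Phi_*$ separately, we get
\begin{equation}\label{eq:global}
\E\,\Psi(X^+)\le\max(\bar\chi,\,1-p/2)\,\Psi(X)\qquad\text{for every }X .
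\end{equation}
So $\sum_\ell\Psi(X_\ell)$ has finite mean, and $\Phi(X_\ell)\to0$ almost surely. For each $k$, \eqref{eq:local} shows that
\[
\bar\chi^{-\ell}\,\Phi(X_\ell)\,1\{\Phi(X_j)\le\Phi_*\text{ for }k\le j<\ell\},\qquad\ell\ge k,
\]
is a nonnegative supermartingale, hence almost surely bounded. Almost surely there is a $k$ for which all these indicators equal one. By \eqref{eq:diam},
\[
\limsup_{L\to\infty}\frac1L\log\Div(X_L)\le\frac2s\log\bar\chi .
\]
Let $\bar\chi\downarrow\chi(s)$ and then $s\downarrow0$ along sequences.

(b) Under causal attention the first two tokens evolve independently of the others, and $\Div(X)\ge\|x_1-x_2\|^2/n^2$. For the lower bound we may thus take $n=2$ in that case. Then \eqref{eq:lower} applies in both cases, at every block, with variables $\zeta_\ell$ and $Z_\ell$.

The conditional law of $\zeta_\ell$ given the past is always that of $\zeta(\mu)$, so the $\zeta_\ell$ are independent and identically distributed. The moment bounds and the Borel--Cantelli lemma show that, almost surely, $Z_\ell$ and $1/\zeta_\ell$ grow at most polynomially. By (a), $\epsilon_\ell=\epsilon(X_\ell)$ decays exponentially, and by Lemma~\ref{lem:reset}(b) it never vanishes. Hence, almost surely,
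\[
\log\epsilon_{\ell+1}^2\ge\log\epsilon_\ell^2+\log\zeta_\ell-o(1)\qquad(\ell\to\infty).
\]
The strong law of large numbers gives $\liminf_LL^{-1}\log\epsilon_L^2\ge\Lambda(\mu)$. Together with (a) and \eqref{eq:diam}, this proves (b).

(c) Take $\mu=0$ and $s,\bar\chi$ as in (a), but use a different function $\Phi$. Let $\Phi(X)$ be the infimum of $\sum_l\|v_l\|^s$ over all finite families $(v_l)$ in $H$ such that every difference $x_i-x_j$ is a linear combination of the $v_l$ with coefficients in $[-1,1]$. Subadditivity, and the choice of a scaled orthonormal basis, give $\epsilon^s\le\Phi\le d\,\epsilon^s$. Appending a scaled orthonormal basis to a family also shows that $\Phi$ is continuous.

For $M=\Pi$, \eqref{eq:lin} says that $x_i^+-x_j^+$ is within $2Z\epsilon^2$ of $U(x_i-x_j)$. So if $(v_l)$ is admissible for $X$, then $(Uv_l)$ together with an orthonormal basis of $H$ scaled by $2Z\epsilon^2$ is admissible for $X^+$. Taking expectations and then the infimum gives
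\[
\E\,\Phi(X^+)\le\chi(s)\,\Phi(X)+C_{d,q}\,\Phi(X)^2 .
\]
Thus \eqref{eq:local} and \eqref{eq:global} hold with $\Phi_*$ and $p$ independent of $n$. Since $\Div\le\min(1,\epsilon^s)\le\Psi/\Phi_*\le1$, we conclude that $\E\,\Div(X_L)\le\max(\bar\chi,1-p/2)^L$.
\end{proof}

\end{document}
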